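\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Convergence analysis of a locally accelerated block preconditioned
steepest descent method with unprojected inner solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locally accelerated block preconditioned steepest descent (LABPSD) method for $Hu=\lambda Su$ corrects each Ritz pair $(\theta,x)$ by applying MINRES to $(H-\theta S)p=-r$, where $r=(H-\theta S)x$. The exact solution $p=-x$ is useless, so the method can work only through the error of its inner solver. We analyze this mechanism in exact arithmetic for the $k$ smallest eigenvalues, assuming $\lambda_k<\lambda_{k+1}$ but no separation among $\lambda_1,\dots,\lambda_k$. For every positive definite inner preconditioner, we derive nonasymptotic local estimates with a sharp lower threshold for the inner tolerance. A tolerance proportional to the block residual gives quadratic convergence if the factor exceeds the reciprocal of the preconditioned gap, and can cause a stall otherwise. Bounding the norm of the correction removes this restriction. When MINRES is preconditioned by $S$, a stopping rule that needs no spectral information gives cubic convergence without any projector. If ordinary block steps are taken until the residual is sufficiently small, these variants converge from every block whose $k$th Ritz value is below $\lambda_{k+1}$. Finally, for a single vector near a simple smallest eigenvalue and the preconditioner $S$, we show that a relative inner residual of order $\|r\|^\alpha$ with $1<\alpha<2$ gives a step of order exactly $3-\alpha$.
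\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ and $S$ be Hermitian matrices of order $n$, with $S$ positive definite. This paper concerns the eigenvalue problem
\begin{equation}\label{eq:ghep}
Hu=\lambda Su .
\end{equation}
We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_n$ and its $S$-orthonormal eigenvectors by $u_1,\dots,u_n$. The first $k$ eigenpairs are wanted. In electronic structure calculations with enriched bases, these eigenvalues are often clustered or multiple, and $H$ and $S$ are both nearly singular.

For such problems, Cai, Bai, Pask and Sukumar \cite{cai13} proposed the locally accelerated block preconditioned steepest descent method, or LABPSD. Once a Ritz pair $(\theta_i,x_i)$ is moderately accurate, its search vector is obtained by applying MINRES \cite{ps75} to
\begin{equation}\label{eq:corr}
(H-\theta_iS)\,p=-r_i,\qquad r_i=(H-\theta_iS)x_i ,
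\end{equation}
until the relative residual falls below a tolerance $\eta_i$. Equation \eqref{eq:corr} also underlies Davidson's method and its generalizations \cite{dav75,ms86}. Its defect is well known and is noted in \cite{cai13}: the exact solution $p=-x_i$ adds nothing to the search subspace. This solution passes every residual test, so no convergence theorem can follow from the test alone.

In \cite{cai16}, the same authors analyzed a single-vector version with implicit deflation, called PSD-id. They proved superlinear convergence when the shift in the matrix of \eqref{eq:corr} is replaced by a suitable number strictly below $\lambda_i$ and the system is solved exactly. Their experiments use the shift $\theta_i$ and truncated MINRES, with $\eta_i$ equal to the relative eigenvalue residual. They leave open a rigorous convergence proof for the block methods used in practice, LABPSD among them. Such a proof must explain why truncation turns \eqref{eq:corr} into a useful equation. It must also handle $k$ different indefinite matrices, each of which may have up to $k$ eigenvalues arbitrarily close to zero.

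\medskip

The convergence theory of preconditioned steepest descent begins with Samokish \cite{sam58}. Block methods are treated in \cite{bpk96,ovt06,nz14}, and Zhou, Bai, Cai and Neymeyr \cite{zbcn23} extended the analysis of PSD-id to blocks. These estimates, like those for the generalized Davidson method in \cite{ovt03,not05}, are expressed through a quality parameter of a given preconditioner. They do not determine the quality of a truncated solve of \eqref{eq:corr}.

The usual remedy is to change the equation. The Jacobi--Davidson method \cite{sv96,not02} inserts projectors, and the recent variant \cite{hua26} enlarges them to cover a cluster. Stathopoulos and McCombs \cite{sm07} showed that much of this costly projection can be omitted in practice. Inexact Rayleigh quotient iteration changes the right-hand side to $Sx_i$; its behavior with MINRES near a simple eigenvalue is studied in \cite{se02,jia09}. Cubically convergent block iterations based on exact solves are discussed in \cite{asvm04}. Golub and Ye \cite{gy02} replace the linear solve by an eigenvalue problem on the inner Krylov subspace. We are not aware of a convergence order for the block method that applies MINRES to \eqref{eq:corr} itself.

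\medskip

In this paper we analyze that method in exact arithmetic. We assume $\lambda_k<\lambda_{k+1}$, but none of our estimates involves the gaps among $\lambda_1,\dots,\lambda_k$. There are three main results.

First, for any positive definite inner preconditioner, we give a nonasymptotic local estimate that holds when the tolerances exceed a threshold $\eta_*$ (Theorem~\ref{thm:rate}). For the preconditioner $S$, the threshold is the tangent of the largest angle between the current and the wanted subspaces, and it cannot be lowered. A bound on the norm of the correction makes the threshold unnecessary. If the switch to local steps is made at a sufficiently small residual, we obtain convergence of order up to two from every block with $\theta_k<\lambda_{k+1}$ (Theorem~\ref{thm:global}). This is the block analogue of the starting condition in \cite{cai16}.

Second, for the inner preconditioner $S$ used in \cite{cai16}, we show that on its way to the useless solution MINRES passes through an iterate that gives \emph{cubic} convergence of the whole block. This iterate can be recognized without projectors or spectral information (Theorem~\ref{thm:cubic}).

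Third, for a single vector and the preconditioner $S$, we determine the effect of solving too accurately. We bound the progress of such a step from above and from below (Theorem~\ref{thm:over}).

The idea is to regard \eqref{eq:corr} as an equation with noisy data. The part of $r_i$ that belongs to the wanted invariant subspace is the noise, and the Galerkin condition makes it relatively small. Without this part, the equation is solved by the ideal correction. Early termination then acts as regularization, as in the theory of Nemirovskii \cite{nem86} and Hanke \cite{han95}.

\medskip

Section~\ref{sec:alg} states the algorithm and its basic properties. Section~\ref{sec:analysis} contains the convergence analysis, and section~\ref{sec:cubic} the cubically convergent rule. Section~\ref{sec:over} treats oversolving and gives an example of sharpness. Section~\ref{sec:concl} concludes.

\section{Algorithm}\label{sec:alg}

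Fix $k<n$ with $g=\lambda_{k+1}-\lambda_k>0$, and put $U=[u_1\;\cdots\;u_k]$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. We call $X=[x_1\;\cdots\;x_k]$ a \emph{Ritz block} if
\[
X^HSX=I,\qquad X^HHX=\Theta=\diag(\theta_1,\dots,\theta_k),\qquad \theta_1\le\dots\le\theta_k .
\]
Write $A_i=H-\theta_iS$ and $R=[r_1\;\cdots\;r_k]=HX-SX\Theta$. Then $X^HR=0$.

Let $B>0$ be the preconditioner of MINRES, so that each inner step applies $B^{-1}$. Scaling $B$ does not change the inner iterates, and we normalize it so that $B\ge S$. We write $\|v\|_B=(v^HBv)^{1/2}$ and $\|R\|_*=\|B^{-1/2}R\|_F$. The $m$th inner iterate $p_i^{(m)}$ minimizes the $B^{-1}$-norm of the residual $s_i^{(m)}=-r_i-A_ip_i^{(m)}$ over the $m$th Krylov subspace of $B^{-1}A_i$ and $B^{-1}r_i$. The sequence starts with $p_i^{(0)}=0$ and ends at the first index with $A_iB^{-1}s_i^{(m)}=0$.

Fix a radius $0<\Delta\le1/(4\sqrt k)$. An iterate is called \emph{admissible} if it and all its predecessors have $S$-norm at most $\Delta$. We consider three ways of selecting the search vector $p_i$.
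\begin{itemize}
\item[(R)] \emph{Residual rule.} Take the first iterate with $\|s_i^{(m)}\|_{B^{-1}}\le\eta_i\|r_i\|_{B^{-1}}$, or the last iterate if there is none.
\item[(G)] \emph{Guarded rule.} Take the first admissible iterate that passes this test, or the last admissible iterate if there is none.
\item[(P)] \emph{Plateau rule}, for $B=S$. Among the admissible iterates with $m\le m_{\max}$, take one that minimizes $\|A_iS^{-1}s_i^{(m)}\|_{S^{-1}}$.
\end{itemize}
Rule (R) is the test of \cite{cai13,cai16}, measured in the norm that MINRES minimizes. The guard is borrowed from trust region methods \cite{ste83}. The norm in (P) is available from the scalar recurrences of MINRES with a delay of one step \cite{cps11}, so the Krylov basis need not be stored.

\begin{algorithm}[ht]
\caption{LABPSD}\label{alg:labpsd}
\begin{algorithmic}[1]
\REQUIRE Ritz block $X$, matrices $K>0$ and $B$, threshold $\tau>0$, stopping rule
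\FOR{$j=0,1,\dots$}
\STATE compute $R=HX-SX\Theta$
\IF{$\|R\|_*>\tau$}
\STATE global step: $P=-KR$
\ELSE
\STATE local step: compute $P=[p_1\;\cdots\;p_k]$ by applying MINRES to \eqref{eq:corr}
\ENDIF
\STATE replace $(\Theta,X)$ by the $k$ lowest Ritz pairs from a subspace containing $\subspan[X\;P]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:labpsd} switches all columns together and starts MINRES from zero. The implementation in \cite{cai13} switches each column separately and uses a warm start; warm starts and additional block columns are covered in Remarks~\ref{rem:warm} and~\ref{rem:wide}.

We measure the error of a Ritz block by
\[
\epsilon=\sum_{i=1}^k(\theta_i-\lambda_i),\qquad \phi=\sqrt{\epsilon/\gamma},
\]
and a prime marks the value after one outer step. The parameters of the analysis are
\begin{equation}\label{eq:par}
\gamma=\min_{U^HSv=0}\frac{v^H(H-\lambda_kS)v}{v^HBv},\quad
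\Gamma=\max_{v}\frac{v^H(H-\lambda_1S)v}{v^HBv},\quad
\kappa=\frac\Gamma\gamma,\quad \omega=\|B^{1/2}U\| .
\end{equation}
They satisfy $\gamma\le g$, $\kappa\ge1$ and $\omega\ge1$. For $B=S$ we have $\gamma=g$, $\Gamma=\lambda_n-\lambda_1$ and $\omega=1$.

Decompose $X=UC+E$, where $E=[e_1\;\cdots\;e_k]$ satisfies $U^HSE=0$. The ideal correction of $x_i$ is $-e_i$. When $C$ is nonsingular, define the \emph{critical tolerance}
\[
\eta_*=\|B^{1/2}EC^{-1}\| .
\]
For $B=S$ it is the tangent of the largest $S$-angle between $\subspan X$ and $\subspan U$. Part (c) of the next proposition says that the ideal correction solves \eqref{eq:corr} to this tolerance.

\begin{proposition}\label{prop:basic}
Let $\chi=(\lambda_{k+1}-\theta_k)/g$. Then $\chi\ge1-\phi^2$, and the following hold.
\begin{itemize}
\item[(a)] $\|B^{1/2}E\|_F\le\phi\le\sqrt\kappa\,\|B^{1/2}E\|_F$ and $\sum_ie_i^HA_ie_i\le\epsilon$.
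\item[(b)] If $\chi>0$, then $\|B^{1/2}E\|_F\le\|R\|_*/(\chi\gamma)$.
\item[(c)] If $\phi<1$, then $\|C^{-1}\|\le(1-\phi^2)^{-1/2}$ and $\|r_i-A_ie_i\|_{B^{-1}}\le\eta_*\|r_i\|_{B^{-1}}$.
\item[(d)] If $\phi\le1/84$, then $\eta_*\le1.0001\,\phi$ and $\|R\|_*\le1.02\,\gamma\sqrt\kappa\,\phi$.
\end{itemize}
\end{proposition}

\begin{proof}
The bound on $\chi$ follows from $\theta_k-\lambda_k\le\epsilon\le g\phi^2$.

(a) Let $D=\lambda_kI-\Lambda\ge0$ and $Y=E^H(H-\lambda_kS)E\ge0$. Then $\lambda_kI-\Theta=C^HDC-Y$ and $E^HSE=I-C^HC$. Taking traces gives
\[
\epsilon=\tr Y+\tr[D(I-CC^H)]\ge\gamma\|B^{1/2}E\|_F^2 .
\]
Since $D\le(\lambda_k-\lambda_1)I$, the same identity gives $\epsilon\le\tr[E^H(H-\lambda_1S)E]\le\Gamma\|B^{1/2}E\|_F^2$. Moreover,
\[
\sum_ie_i^HA_ie_i=\tr Y+\tr[(I-C^HC)(\lambda_kI-\Theta)]
\le\tr Y+\tr[DC(I-C^HC)C^H]\le\epsilon ,
\]
because $CC^H(I-CC^H)\le I-CC^H$.

(b) If $U^HSv=0$, an eigenvector expansion shows that
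\begin{equation}\label{eq:pos}
v^HA_iv\ge\chi\,v^H(H-\lambda_kS)v\ge\chi\gamma\|v\|_B^2 .
\end{equation}
Take $v=e_i$ and use $e_i^HA_ie_i=e_i^Hr_i$.

(c) The first claim follows from $\|E^HSE\|\le\phi^2$. Next, $r_i-A_ie_i=SUU^Hr_i$, and the $B^{-1}$-norm of this vector is at most $\|U^Hr_i\|$ because $B\ge S$. The condition $X^Hr_i=0$ gives $U^Hr_i=-(EC^{-1})^Hr_i$, whose norm is at most $\eta_*\|r_i\|_{B^{-1}}$.

(d) The bound on $\eta_*$ follows from (a) and (c). For any $w$, let $w_\perp=w-UU^HSw$. Then $w_\perp^HA_iw_\perp\le w^H(H-\lambda_1S)w$. By \eqref{eq:pos} the Cauchy--Schwarz inequality applies, and
\[
|w^HA_ie_i|^2=|w_\perp^HA_ie_i|^2\le\Gamma\|w\|_B^2\;e_i^HA_ie_i .
\]
Thus $\sum_i\|A_ie_i\|_{B^{-1}}^2\le\Gamma\epsilon$ by (a), and $\|R\|_*\le\sqrt{\Gamma\epsilon}/(1-\eta_*)$ by (c).
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We first show that the inner iterates remain comparable in size to the ideal correction while the residual stays above the critical level. They therefore cannot cancel $x_i$ or make the corrected columns dependent. We then estimate the outer step.

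\subsection{The inner iteration}\label{sec:inner}

In this subsection $A$ is any Hermitian matrix and $b$ is any vector. Let $\mathcal K_m=\subspan\{b,\dots,A^{m-1}b\}$, and let $p_m\in\mathcal K_m$ be the MINRES iterate. Its residual is $s_m=b-Ap_m=q_m(A)b$, where $q_m$ is a real polynomial with $\deg q_m\le m$ and $q_m(0)=1$. Let $\bar m$ be the first index with $As_{\bar m}=0$. It is standard that $\dim\mathcal K_{\bar m}=\bar m\le n$, that $A$ is injective on $\mathcal K_{\bar m}$, and that $\|s_{\bar m}\|=\min_y\|b-Ay\|$.

Let $\mu$ be the spectral measure defined by $\int f\,d\mu=b^Hf(A)b$. Since $s_m\perp A\mathcal K_m$, we have
\begin{equation}\label{eq:repro}
\int q_mf\,d\mu=f(0)\|s_m\|^2\qquad(\deg f\le m),
\end{equation}
and $\|s_j-s_m\|\le\|s_j\|$ for $j\le m$.

For $m<\bar m$, we recall two facts about the roots of $q_m$, the harmonic Ritz values \cite{ppv95}. First, they are real and simple. Otherwise $q_m$ would have a nonnegative quadratic factor $\psi$, and \eqref{eq:repro} with $f=t^2q_m/\psi$ would give $As_m=0$. Second, let $Q_m$ be the orthogonal projector onto $A\mathcal K_m$. The reciprocals of the roots are the nonzero eigenvalues of the Hermitian operator
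\begin{equation}\label{eq:harm}
A\mathcal K_m\to A\mathcal K_m,\qquad Av\mapsto Q_mv\quad(v\in\mathcal K_m).
\end{equation}
Indeed, $\mathcal K_{m+1}$ is the orthogonal sum of $\subspan\{s_m\}$ and $A\mathcal K_m$. Hence $v=f(A)b$ satisfies $Q_mv=\lambda Av$ exactly when $(1-\lambda t)f(t)$ is a multiple of $q_m(t)$. For nonsingular $A$, the operator \eqref{eq:harm} is a compression of $A^{-1}$.

The next two lemmas adapt the semidefinite regularization theory of \cite{nem86,han95}. The device of dividing $q_m^2$ by the factor of an innermost root comes from there. For indefinite matrices, \cite{han95} analyzes the range-restricted method MR-II; see also \cite{hj15}. We need MINRES itself, so we give full proofs.

\begin{lemma}\label{lem:poly}
Let $m<\bar m$ and $\|b-Ay\|\le\delta<\rho=\|s_m\|$. Put $N=\|y\|/(\rho-\delta)$, and let $\zeta_j$ be the roots of $q=q_m$. Then
\[
|q'(0)|\le N,\qquad \sum_j\zeta_j^{-2}\le2N^2,\qquad
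|q(t)-1|\le2N|t|\quad\text{for }N|t|\le\tfrac13 .
\]
\end{lemma}

\begin{proof}
We may assume $q\not\equiv1$. Let $-1/a_-$ and $1/a_+$ be the negative and positive roots nearest to zero, with $a_\pm=0$ if there is no such root. Put $d=2q'(0)=-2\sum_j\zeta_j^{-1}$. Replacing $(A,y)$ by $(-A,-y)$ if necessary, we assume $d\ge0$. Then $a_->0$, and $d\ge2a_-$ if $a_+=0$.

We define a polynomial $\Phi$ and an interval $\mathcal I$ in two cases. If $d\ge a_-+a_+$, let
\[
\Phi(t)=q(t)^2\,\frac{1-ct}{1+a_-t},\qquad c=d-a_-,\qquad \mathcal I=(-1/a_-,1/c).
\]
Here $c>0$ and $c\ge a_+$. If $d<a_-+a_+$, then $a_+>0$, and we let
\[
\Phi(t)=q(t)^2\,\frac{(1-ct)^2}{(1+a_-t)(1-a_+t)},\qquad c=\frac{d-a_-+a_+}2,\qquad \mathcal I=(-1/a_-,1/a_+).
\]
Here $-a_-<c<a_+$.

In both cases $\int\Phi\,d\mu=\rho^2$ by \eqref{eq:repro}, and $\Phi\le0$ outside $\mathcal I$. Also $\Phi(t)=\prod_j(1+c_jt)$ with real $c_j$, all factors are positive on $\mathcal I$, and the choice of $c$ gives $\sum_jc_j=\Phi'(0)=0$. Let $\Omega^2=\sum_jc_j^2$. Every root of $q$ is a root of $\Phi$. Furthermore, $\Omega^2\ge a_-^2+c^2\ge d^2/2$ in the first case, and $\Omega^2\ge a_-^2+a_+^2\ge d^2/2$ in the second. Hence
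\begin{equation}\label{eq:Omega}
\Omega^2\ge\max\Big\{2q'(0)^2,\ \sum_j\zeta_j^{-2}\Big\}.
\end{equation}

The function $(z-\log(1+z))/z^2=\int_0^1v(1+vz)^{-1}dv$ decreases on $(-1,\infty)$. For $t\in\mathcal I$, compare its values at $c_jt$ and at $u=\Omega|t|\ge c_jt$, multiply by $c_j^2t^2$, and sum over $j$. This gives $-\log\Phi(t)\ge u-\log(1+u)$, that is, $\Phi(t)\le(1+u)e^{-u}$. The maximum of $u^2(1+u)e^{-u}$ is attained at $u=1+\sqrt3$ and is less than $2$. Thus $\Phi_+=\max\{\Phi,0\}$ satisfies $\Phi_+\le1$ and $t^2\Phi_+\le2/\Omega^2$ on the real line. Writing $b=(b-Ay)+Ay$, we get
\[
\rho\le\|\Phi_+^{1/2}(A)b\|\le\delta+\sqrt2\,\|y\|/\Omega .
\]
So $\Omega\le\sqrt2N$, and \eqref{eq:Omega} yields the first two claims.

Finally, let $u=N|t|\le1/3$. Then $|t/\zeta_j|<1/2$. The inequalities $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$ give $-u-2u^2\le\log q(t)\le u$, and the last claim follows.
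\end{proof}

\begin{lemma}\label{lem:norm}
Let $1\le m\le\bar m$ and $0<\beta\le1$. If $\|b-Ay\|\le(1-\beta)\|s_{m-1}\|$, then
\[
\|p_m\|\le21\beta^{-3}\|y\| .
\]
\end{lemma}

\begin{proof}
Write $q=q_{m-1}$, $s=s_{m-1}$, $\rho=\|s\|>0$ and $h=b-Ay$. Since $\|b\|\ge\rho$, we have $y\ne0$. Apply Lemma~\ref{lem:poly} with $\delta=(1-\beta)\rho$ and $N=\|y\|/(\beta\rho)$.

We first bound $p_{m-1}$. On the spectral subspace $|t|\le1/(3N)$ of $A$, use
\[
p_{m-1}=(1-q)(A)\,y+\Big(\frac{1-q}t\Big)(A)\,h ,
\]
and on its orthogonal complement use $p_{m-1}=y+A^{-1}(h-s)$. The functions of $A$ applied to $y$, $h$ and $s$ are bounded by $1$, $3N$ and $3N$, respectively. Therefore
\begin{equation}\label{eq:prev}
\|p_{m-1}\|\le\|y\|+3N(\delta+\rho)=(6/\beta-2)\|y\|\le4\beta^{-3}\|y\| .
\end{equation}

To control the last step, we bound $A$ from below on $\mathcal K_m$. Let $\Pi$ be the spectral projector for $|t|\le a=\beta/(6N)$. Then
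\[
\|\Pi s\|\le(1+\beta/3)(\delta+a\|y\|)\le(1-\beta/2)\rho ,
\]
so $\|(I-\Pi)s\|\ge\sigma\rho$ with $\sigma=\sqrt{3\beta}/2$. For a unit vector $v\in\mathcal K_m$, the sine of the angle between $v$ and $s$ is $\|Q_{m-1}v\|$, and $\|(I-\Pi)v\|\le\|Av\|/a$. Splitting $s$ into its components along $v$ and orthogonal to $v$ gives
\begin{equation}\label{eq:angle}
\sigma\|v\|\le\|Q_{m-1}v\|+\|Av\|/a\qquad(v\in\mathcal K_m).
\end{equation}
We use this inequality twice. For $v\in\mathcal K_{m-1}$, \eqref{eq:harm} and Lemma~\ref{lem:poly} give $\|Q_{m-1}v\|\le\sqrt2N\|Av\|$. Hence $\|v\|\le L\|Av\|$ on $\mathcal K_{m-1}$, with $L=(\sqrt2N+1/a)/\sigma$. For $v\in\mathcal K_m$, write $Q_{m-1}v=Aw$ with $w\in\mathcal K_{m-1}$. Then $\|Aw\|^2=(Av)^Hw\le L\|Av\|\,\|Aw\|$, so $\|Q_{m-1}v\|\le L\|Av\|$. By \eqref{eq:angle},
\[
\|v\|\le\frac{L+1/a}\sigma\,\|Av\|\le\frac{17N}{\beta^2}\,\|Av\|\qquad(v\in\mathcal K_m).
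\]
For $v=p_m-p_{m-1}$ we have $\|Av\|\le\rho$, and so $\|v\|\le17\beta^{-3}\|y\|$. Adding \eqref{eq:prev} proves the lemma.
\end{proof}

For column $i$ of Algorithm~\ref{alg:labpsd}, these results will be applied with
\begin{equation}\label{eq:dict}
A=B^{-1/2}A_iB^{-1/2},\qquad b=-B^{-1/2}r_i,\qquad y=-B^{1/2}e_i .
\end{equation}
Then $p_m=B^{1/2}p_i^{(m)}$ and $s_m=B^{-1/2}s_i^{(m)}$, and Proposition~\ref{prop:basic}(c) reads $\|b-Ay\|\le\eta_*\|b\|$.

\subsection{Rate of convergence}

The following lemma applies to any sufficiently small block of corrections.

\begin{lemma}\label{lem:outer}
Suppose $\phi\le1/84$ and $\|S^{1/2}P\|_F\le1/4$. Let $f_i=A_i(x_i+p_i)$. Then
\begin{equation}\label{eq:outer1}
\phi'\le\frac{1.81\,\omega}\gamma\Big(\sum_i\|f_i\|_{B^{-1}}^2\Big)^{1/2}.
\end{equation}
If $B=S$, then also
\begin{equation}\label{eq:outer2}
\phi'\le\frac{1.34\sqrt\kappa}{g^2}\Big(\sum_i\|A_iS^{-1}f_i\|_{S^{-1}}^2\Big)^{1/2}.
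\end{equation}
\end{lemma}

\begin{proof}
Write $Z=X+P=U\hat C+\hat E$ with $U^HS\hat E=0$. The smallest singular value of $\hat C$ is at least $\sqrt{1-\phi^2}-1/4$, so $\|\hat C^{-1}\|\le1.334$. Put $W=\hat E\hat C^{-1}$ and $G=W^HSW$. Then $\subspan Z=\subspan(U+W)$ and $\|S^{1/2}W\|\le1.334(\phi+1/4)\le0.35$.

By the trace minimum principle,
\[
\epsilon'\le\tr\big[(I+G)^{-1}(W^HHW-G\Lambda)\big]\le\tr(W^HHW-G\Lambda)=:\hat\epsilon .
\]
For the second inequality, write $W^HHW-G\Lambda=W^H(H-\lambda_kS)W+G(\lambda_kI-\Lambda)$ and use $(I+G)^{-1}\le I$ and $(I+G)^{-1}G\le G$. In terms of the columns of $W$ we have $\hat\epsilon=\sum_jw_j^H(H-\lambda_jS)w_j$, and therefore
\begin{equation}\label{eq:hat}
\gamma\|B^{1/2}W\|_F^2\le\hat\epsilon\le\Gamma\|B^{1/2}W\|_F^2 .
\end{equation}

Let $F=[f_1\;\cdots\;f_k]\hat C^{-1}$ and $M=\hat C\Theta\hat C^{-1}$, so that $F=H(U+W)-S(U+W)M$. Then $U^HF=\Lambda-M$ and $W^HF=W^HHW-GM$. Eliminating $M$ gives
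\[
\hat\epsilon=\tr\big[(W-UG)^HF\big]\le(1+0.35\,\omega)\,\|B^{1/2}W\|_F\,\|B^{-1/2}F\|_F .
\]
Together with the lower bound in \eqref{eq:hat} and $\omega\ge1$, this proves \eqref{eq:outer1}.

If $B=S$, an eigenvector expansion shows that column $i$ of $\hat E$ has $S$-norm at most $\|A_iS^{-1}f_i\|_{S^{-1}}/(\chi g)^2$. Now \eqref{eq:outer2} follows from the upper bound in \eqref{eq:hat} and $\chi\ge1-\phi^2$.
\end{proof}

\begin{theorem}\label{thm:rate}
Consider a local step of Algorithm~\ref{alg:labpsd} with tolerances $0\le\eta_i\le\eta$.
\begin{itemize}
\item[(a)] Suppose that rule {\rm(R)} is used and that, for some $0<\beta<1$, we have $\phi\le\beta^3/84$ and $\eta_*\le(1-\beta)\eta_i$ for all $i$. Then
\[
\phi'\le2\omega\sqrt\kappa\;\eta\,\phi .
\]
\item[(b)] Suppose that rule {\rm(G)} is used and that $\phi\le\Delta/168$. Then
\[
\phi'\le2\omega\sqrt\kappa\,\max\{\eta,2\phi\}\,\phi .
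\]
\end{itemize}
\end{theorem}

\begin{proof}
We use the notation \eqref{eq:dict}.

(a) The tolerance is met at some index $m$, since $\|s_{\bar m}\|\le\|b-Ay\|\le\eta_*\|b\|$. If the first such index is $0$, then $p_i=0$. Otherwise $\|s_{m-1}\|>\eta_i\|b\|$, and Lemma~\ref{lem:norm} gives $\|p_i\|_B\le21\beta^{-3}\|e_i\|_B$. Hence $\|S^{1/2}P\|_F\le21\beta^{-3}\phi\le1/4$. By \eqref{eq:outer1} we have $\phi'\le1.81\,\omega\eta\|R\|_*/\gamma$, and Proposition~\ref{prop:basic}(d) gives the result.

(b) Let $m_0$ be the first index with $\|s_{m_0}\|\le2\eta_*\|b\|$. Lemma~\ref{lem:norm} with $\beta=1/2$ gives
\begin{equation}\label{eq:m0}
\|p_i^{(m)}\|_S\le168\,\|e_i\|_B\le168\,\phi\qquad(m\le m_0).
\end{equation}
Thus the iterate with index $m_0$ is admissible. The residual norms do not increase, so the selected iterate has relative residual at most $\max\{\eta_i,2\eta_*\}$. Also $\|S^{1/2}P\|_F\le\sqrt k\,\Delta\le1/4$. We conclude as in (a).
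\end{proof}

For $B=S$, the number of inner steps is also insensitive to clustering. Assume $\chi>0$. Apart from $t_j=\lambda_j-\theta_i$, $j\le k$, the eigenvalues of $A$ in \eqref{eq:dict} lie in $[\chi g,\Gamma]$. Let $T_l$ be the Chebyshev polynomial of degree $l$ for this interval, scaled so that $T_l(0)=1$. Then
\begin{equation}\label{eq:cheb}
|T_l|\le2\xi^l\ \text{ on }[\chi g,\Gamma],\qquad
\xi=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad\hat\kappa=\frac\kappa\chi .
\end{equation}

\begin{proposition}\label{prop:cost}
Let $B=S$, $\phi<1$ and $\eta_i\ge2\eta_*$. If $l\ge1$ satisfies $4\xi^l(2l\hat\kappa)^{2k}\le\eta_i$, then rule {\rm(R)} stops after at most $l+2k$ inner steps.
\end{proposition}

\begin{proof}
Let $a=\chi g/(2l)$ and $f(t)=T_l(t)\prod_{|t_j|>a}(1-t^2/t_j^2)$. The roots of $T_l$ are at least $\chi g$, so $|f|\le(1+1/(2l))^l\le\sqrt e$ on $[-a,a]$. Hence $|f(t_j)|\le\sqrt e$ for every $j\le k$. On $[\chi g,\Gamma]$ we have $|f|\le2\xi^l(2l\hat\kappa)^{2k}\le\eta_i/2$. The component of $b$ in the first $k$ eigenvectors is $b-Ay$. Therefore $\|f(A)b\|^2\le(e\eta_*^2+\eta_i^2/4)\|b\|^2\le\eta_i^2\|b\|^2$.
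\end{proof}

For fixed $k$ and $\hat\kappa>1$, this count is $(1+o(1))\log\eta_i/\log\xi$ as $\eta_i\to0$. To leading order it is the classical conjugate gradient bound for the system from which the exact eigenvectors $U$ have been deflated.

\subsection{Convergence results}

We now combine the global and the local steps.

\begin{theorem}\label{thm:global}
Suppose that the initial block satisfies $\theta_k<\lambda_{k+1}$ and that the local steps use one of the following choices, with a constant $c>0$:
\begin{itemize}
\item[(a)] rule {\rm(R)} with $\eta_i=c<1/(2\omega\sqrt\kappa)$;
\item[(b)] rule {\rm(R)} with $\eta_i=c\|R\|_*^\alpha$, where $0<\alpha<1$;
\item[(c)] rule {\rm(R)} with $\eta_i=c\|R\|_*$, where $c>1/\gamma$;
\item[(d)] rule {\rm(G)} with any $0\le\eta_i\le c\|R\|_*$.
\end{itemize}
Then there is $\tau_*>0$ such that, for $0<\tau\le\tau_*$, Algorithm~\ref{alg:labpsd} takes finitely many global steps and $\phi\to0$. The convergence is at least linear in {\rm(a)}, of order at least $1+\alpha$ in {\rm(b)}, and at least quadratic in {\rm(c)} and {\rm(d)}. The number $\tau_*$ depends only on $\gamma,\kappa,\omega,c,\alpha,\Delta$ and the initial value $\chi_0$ of $\chi$.
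\end{theorem}

\begin{proof}
The Ritz values never increase, so $\chi\ge\chi_0$ throughout. By Proposition~\ref{prop:basic}, at every local step with $\tau$ small,
\[
\phi\le\frac{\sqrt\kappa\,\tau}{\chi_0\gamma},\qquad
\eta_*\le\frac{\|R\|_*}{\gamma(1-\phi^2)^{3/2}} .
\]
Take $\beta=1/2$ in (a) and (b), and $\beta=(1-1/(c\gamma))/2$ in (c). For sufficiently small $\tau$, every local step satisfies the hypotheses of Theorem~\ref{thm:rate} and reduces $\phi$ by a fixed factor less than one. The stated orders follow from $\|R\|_*\le1.02\gamma\sqrt\kappa\,\phi$.

It remains to count the global steps. Let $Y=X-tKR$. The function $t\mapsto\tr[(Y^HSY)^{-1}Y^HHY]$ has derivative $-2\tr(R^HKR)$ at zero. On the compact set of Ritz blocks with $\|R\|_*\ge\tau$, this derivative is negative and bounded away from zero, and the second derivative is uniformly bounded for small $t$. Each global step therefore lowers $\epsilon$ by at least a fixed positive amount. Since $\epsilon\ge0$ never increases, there are finitely many such steps.
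\end{proof}

We add three remarks on the scope of these results.

\begin{remark}
The parameters \eqref{eq:par} are invariant under a simultaneous congruence of $H$, $S$ and $B$. A near-nullspace shared by $H$ and $S$ is thus harmless if $B$ reflects it. This is the case for $B=S$. It is also the case if $H-\sigma S\le(\lambda_1-\sigma)B\le\kappa_0(H-\sigma S)$ for some $\sigma<\lambda_1$. Then
\[
\kappa\le\kappa_0\,\frac{\lambda_{k+1}-\sigma}g,\qquad
\omega^2\le\kappa_0\,\frac{\lambda_k-\sigma}{\lambda_1-\sigma},
\]
and these bounds involve neither $n$ nor $\lambda_n$.
\end{remark}

\begin{remark}\label{rem:warm}
Suppose MINRES is started from the columns of a block $P_0$, such as $P_0=-KR$ in \cite{cai13}. Applying Lemma~\ref{lem:norm} to the translated systems gives $\|S^{1/2}P\|_F\le22\beta^{-3}(\phi+\|B^{1/2}P_0\|_F)$. Hence Theorem~\ref{thm:rate}(a) remains valid if $\phi+\|B^{1/2}P_0\|_F\le\beta^3/88$.
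\end{remark}

\begin{remark}\label{rem:wide}
The gap need not follow the last wanted eigenvalue. Suppose $k_0$ eigenvalues are wanted, $\ell\ge k_0$ columns are corrected, and $\lambda_{k_0}<\lambda_{\ell+1}$. Some $k$ with $k_0\le k\le\ell$ has $g\ge(\lambda_{\ell+1}-\lambda_{k_0})/(\ell-k_0+1)$. Our one-step estimates apply to the first $k$ columns, because the search subspace may contain other vectors. With $\Delta=1/(4\sqrt\ell)$, rules (G) and (P) can be run without knowing this $k$.
\end{remark}

\section{A cubically convergent stopping rule}\label{sec:cubic}

Let $B=S$. When the inner residual has reached the critical level, its norm may stay on a plateau while its part outside the wanted subspace continues to decrease. Rule (P) looks for the iterate at which this part is small. The next lemma shows that such an iterate must occur before MINRES can take a long step. We return to the notation of section~\ref{sec:inner}.

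\begin{lemma}\label{lem:flat}
Let $1\le M\le\bar m$ and $0\ne w\in\mathcal K_M$. Then
\[
\min_{0\le m<M}\frac{\|As_m\|^2}{\|s_m\|^2}\le2M\,\|A\|\,\frac{\|Aw\|}{\|w\|}.
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $c^2$, so that $0<c\le\|A\|$. Let $v_0,v_1,\dots$ be the Lanczos vectors, with $Av_m=\beta_mv_{m-1}+\alpha_mv_m+\beta_{m+1}v_{m+1}$ and $\beta_0=0$. If $\mathcal K_M$ is invariant, set $\beta_M=0$ and $v_M=0$. Starting from $\pi_0=1$, define
\[
\psi_m=-\alpha_m\pi_m-\beta_m\pi_{m-1}\quad(m<M),\qquad
\pi_{m+1}=\psi_m/\beta_{m+1}\quad(m<M-1).
\]
The vector $z_m=\sum_{j\le m}\pi_jv_j$ satisfies
\[
Az_m=-\psi_mv_m+\beta_{m+1}\pi_mv_{m+1}.
\]
It is orthogonal to $A\mathcal K_m$ and hence parallel to $s_m$. Thus $d_m=\|Az_m\|\ge c\|z_m\|$.

Let $f=Aw$, and let $w_m$ and $f_m$ be the coordinates of $w$ and $f$ in the Lanczos basis; note that $w_M=0$. For $m<M$ define
\[
a_m=\frac{\beta_{m+1}^2\pi_mw_m+\beta_{m+1}\psi_mw_{m+1}}{d_m^2},\qquad
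h_m=\frac{z_m^Hf}{d_m^2}\,Az_m .
\]
Then $\|h_m\|\le\|f\|/c$. Using $z_m^Hf=-\psi_mw_m+\beta_{m+1}\pi_mw_{m+1}$, one checks directly that
\begin{equation}\label{eq:split}
w_m=a_m\pi_m+v_m^Hh_m\quad(m<M),\qquad
w_{m+1}=a_m\pi_{m+1}+v_{m+1}^Hh_m\quad(m<M-1).
\end{equation}

We claim that $a_m$ varies slowly. For $1\le m<M$, substitute $\beta_{m+1}w_{m+1}=f_m-\alpha_mw_m-\beta_mw_{m-1}$ into the definition of $a_m$. Then express $w_{m-1}$ and $w_m$ by \eqref{eq:split} with index $m-1$. The result is
\[
d_m^2(a_m-a_{m-1})=\psi_mf_m+(Az_m)^HAh_{m-1}.
\]
Since $|\psi_m|\le d_m$ and $\|z_{m-1}\|\le\|z_m\|\le d_m/c$, we obtain
\begin{equation}\label{eq:slow}
|a_m-a_{m-1}|\,\|z_{m-1}\|\le\frac{|f_m|}c+\frac{\|A\|\,\|f\|}{c^2}.
\end{equation}
At the last index, $f_M=\beta_Mw_{M-1}$ gives $|a_{M-1}|\,\|z_{M-1}\|\le|f_M|/c$.

By \eqref{eq:split} and summation by parts,
\[
w=a_{M-1}z_{M-1}+\sum_{m=1}^{M-1}(a_{m-1}-a_m)z_{m-1}+\sum_{m=0}^{M-1}(v_m^Hh_m)v_m .
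\]
The last sum has norm at most $\sqrt M\|f\|/c$, and $\sum_{m=1}^M|f_m|\le\sqrt M\|f\|$. With \eqref{eq:slow}, this yields
\[
\|w\|\le\frac{2\sqrt M\,\|f\|}c+\frac{(M-1)\|A\|\,\|f\|}{c^2}\le\frac{2M\|A\|\,\|f\|}{c^2},
\]
where we used $c\le\|A\|$ and $2\sqrt M\le M+1$.
\end{proof}

\begin{theorem}\label{thm:cubic}
Let $B=S$ and $0<\phi\le\Delta/336$, and put
\[
\nu=\min\Big\{n,\ k+1+\big\lceil(k+2)\sqrt\kappa\,\log(2\kappa/\phi^2)\big\rceil\Big\}.
\]
A local step with rule {\rm(P)} and any $m_{\max}\ge\nu$ satisfies
\begin{equation}\label{eq:cubic}
\phi'\le\frac{17\,\nu\,\kappa^2}\Delta\;\phi^3 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a column and use the notation \eqref{eq:dict}. Then $\|A\|\le\Gamma=\kappa g$. Put
\[
\delta=\eta_*\|b\|,\qquad \sigma=\frac{5g\sqrt\kappa\,\phi^2}\Delta,\qquad c^2=2\nu\Gamma\sigma .
\]
By Proposition~\ref{prop:basic}(d), $4\delta/\Delta\le\sigma$. We claim that some admissible iterate with $m\le\nu$ satisfies
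\begin{equation}\label{eq:claim}
\|As_m\|\le(c\eta_*+\Gamma\phi^2)\|b\|+c^2\|y\| .
\end{equation}
It suffices to find one with $\|As_m\|\le c\|s_m\|$. Indeed,
\[
\|s_m\|^2=s_m^Hb\le\|As_m\|\,\|y\|+\delta\|s_m\|
\]
then gives $\|s_m\|\le\delta+c\|y\|$, and \eqref{eq:claim} follows. There are three cases.

\emph{Case 1: some iterate with index at most $\nu$ is not admissible.} Let $M$ be the first such index, and let $m_0$ be as in \eqref{eq:m0}. All iterates up to $m_0$ have norm at most $\Delta/2$, so $m_0<M$. The vector $w=p_M-p_{m_0}\in\mathcal K_M$ satisfies
\[
\|w\|\ge\Delta/2,\qquad\|Aw\|\le\|s_{m_0}\|\le2\delta .
\]
Hence $\|Aw\|\le\sigma\|w\|$. Lemma~\ref{lem:flat} provides an index $m<M$ with $\|As_m\|\le c\|s_m\|$.

\emph{Case 2: all iterates are admissible and $\bar m\le\nu$.} Take $m=\bar m$, for which $As_m=0$.

\emph{Case 3: $\nu<\bar m$ and all iterates up to $\nu$ are admissible.} Then $\nu<n$. Hence $l=\nu-k-1\ge(k+2)\sqrt\kappa\log L$, where $L=2\kappa/\phi^2$. With $T_l$ and $t_j$ as in \eqref{eq:cheb}, let
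\[
f(t)=T_l(t)\prod_{|t_j|>g\phi^2}(1-t/t_j),\qquad w=f(A)b\in\mathcal K_\nu .
\]
On $[\chi g,\Gamma]$ each linear factor has modulus at most $L$. Since $\xi\le e^{-1/\sqrt\kappa}$, we have $|f|\le2L^{-2}$ there. Moreover, $f$ vanishes at every $t_j$ with $|t_j|>g\phi^2$. Therefore
\[
\|Aw\|\le g\phi^2\|w\|+g\phi^4\|b\| .
\]
If $\|w\|\ge\phi^2\|b\|$, then $\|Aw\|\le\sigma\|w\|$, and Lemma~\ref{lem:flat} applies with $M=\nu$. Otherwise $\|s_{\nu-1}\|\le\|w\|<\phi^2\|b\|$, because $f(0)=1$ and $\deg f\le\nu-1$. Then \eqref{eq:claim} holds with $m=\nu-1$.

This proves the claim, and the iterate selected by (P) satisfies \eqref{eq:claim} as well. Take the Euclidean norm over the $k$ columns. With $f_i$ as in Lemma~\ref{lem:outer}, Proposition~\ref{prop:basic} gives
\begin{align*}
\Big(\sum_i\|A_iS^{-1}f_i\|_{S^{-1}}^2\Big)^{1/2}
&\le(c\eta_*+\Gamma\phi^2)\|R\|_*+c^2\phi\\
&\le\Big(1.03\sqrt{10\nu/\Delta}+1.02+10\nu/\Delta\Big)g^2\kappa^{3/2}\phi^3
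\le\frac{12\nu}\Delta\,g^2\kappa^{3/2}\phi^3 ,
\end{align*}
since $\nu/\Delta\ge4$. Admissibility gives $\|S^{1/2}P\|_F\le1/4$, and \eqref{eq:outer2} completes the proof.
\end{proof}

For a fixed pencil we have $\nu\le n$, so \eqref{eq:cubic} is cubic convergence in the usual sense. Uniformly in $n$, it is cubic up to one logarithmic factor, and $O(k\sqrt\kappa\log(\kappa/\phi))$ inner steps per column suffice. The choice $m_{\max}=n$ needs no spectral information. It simply runs MINRES until the iterate leaves the ball of radius $\Delta$ or the sequence ends.

\begin{corollary}
Let $B=S$, let the local steps use rule {\rm(P)} with $m_{\max}=n$, and let the initial block satisfy $\theta_k<\lambda_{k+1}$. There is $\tau_*>0$, depending only on $g,\kappa,k,\Delta$ and $\chi_0$, such that for $0<\tau\le\tau_*$ Algorithm~\ref{alg:labpsd} gives $\phi\to0$ with order at least three.
\end{corollary}

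\begin{proof}
As $\phi\to0$, we have $\nu\phi^2\to0$ uniformly in $n$. The proof of Theorem~\ref{thm:global} therefore applies with Theorem~\ref{thm:cubic} in place of Theorem~\ref{thm:rate}.
\end{proof}

\section{The effect of oversolving}\label{sec:over}

We now examine what happens below the critical tolerance when no guard is used. We begin with an example that shows the sharpness of the thresholds in section~\ref{sec:analysis}.

\begin{example}\label{eg:stall}
Let $k=1$, $B=S=I$, $H=\diag(1,2)$ and $x=(\cos\psi,\sin\psi)^{\top}$ with $0<\psi<\pi/4$. Then $\gamma=1$, $\eta_*=\tan\psi$ and $\|r\|=\sin\psi\cos\psi$. After one MINRES step the relative residual is
\[
\frac{\sin\psi\cos\psi}{\sqrt{1-3\sin^2\psi\cos^2\psi}}\ge\tan\psi .
\]
For every tolerance below $\eta_*$, rule (R) therefore takes a second step and returns $p=-x$. The search subspace $\subspan\{x,p\}$ is one-dimensional, and the iteration stalls however small $\psi$ is. Thus $\eta_*$ cannot be replaced by a smaller multiple of itself in Theorem~\ref{thm:rate}(a), and Theorem~\ref{thm:global}(c) fails here for every $c\le1/\gamma$.

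The tolerance of \cite{cai16} is $\|r\|/(\|Hx\|+|\theta|\,\|Sx\|)\le\|r\|/2$, so in exact arithmetic it also stalls on this example. With the guard, that tolerance is covered by Theorem~\ref{thm:global}(d).
\end{example}

The loss is not confined to the exact solution. The next theorem describes the inner iterates that precede it.

\begin{theorem}\label{thm:over}
Let $k=1$, $B=S$ and $\epsilon>0$. Let $p$ be the $m$th inner iterate, where $m\ge1$ and $5m^2\kappa\phi^2\le1$. Suppose that its residual has $S^{-1}$-norm $\rho>0$, and that the search subspace is $\subspan\{x,p\}$.
\begin{itemize}
\item[(a)] We have $\displaystyle\epsilon'\le\frac8g\max\Big\{\rho^2,\ \frac{\epsilon^4}{\rho^2}\Big\}$.
\item[(b)] If $\rho\le\epsilon/3$, then
$\displaystyle\frac{g\rho^2}{25\,\epsilon^3}\le\frac\epsilon{\epsilon'}-1\le\frac{4\Gamma\rho^2}{\epsilon^3}$.
\end{itemize}
\end{theorem}

\begin{proof}
After a congruence, we may assume $S=I$. The matrix $A=H-\theta_1I$ has the simple eigenvalue $-\epsilon$, and its other eigenvalues lie in $[g_0,\Gamma]$, where $g_0=g-\epsilon$. The spectral measure of $b=-Ax$ has mass $\delta^2=\epsilon^2|u_1^Hx|^2$ at $-\epsilon$. The hypothesis gives
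\[
g_0\ge\tfrac45g,\qquad m\epsilon\le\tfrac14g_0,\qquad \tfrac45\epsilon^2\le\delta^2\le\epsilon^2 .
\]
As $A$ is nonsingular and $\rho>0$, we have $m<\bar m$. Let $q=q_m$, $\hat q=q(-\epsilon)$ and $z=x+p=q(A)x$. Writing $\int_+$ for integration over $t>0$, we have
\begin{equation}\label{eq:zMz}
z^H(A+\epsilon I)z=\int_+\frac{t+\epsilon}{t^2}\,q^2\,d\mu\le\frac{g\rho^2}{g_0^2}\le\frac{25\rho^2}{16g}.
\end{equation}

(a) By \eqref{eq:harm} and interlacing, the positive roots of $q$ are at least $g_0$. There is at most one negative root $-\zeta$, and it satisfies $\zeta\ge\epsilon$. If there is none, or if $\zeta>2\epsilon$, then $\hat q>1/2$.

Suppose instead that $\epsilon\le\zeta\le2\epsilon$. Write $q=(1+t/\zeta)f$, and put $N=-f'(0)$ and $\hat f=f(-\epsilon)$. Then $0\le N\le(m-1)/g_0$ and $1\le\hat f\le e^{N\epsilon}\le e^{1/4}$. By \eqref{eq:repro},
\begin{equation}\label{eq:bal}
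\rho^2=\hat q\hat f\delta^2+\zeta J,\qquad J=\int_+\frac{q^2}{t+\zeta}\,d\mu .
\end{equation}
Since $0\le\zeta J\le\rho^2/3$, it follows that
\begin{equation}\label{eq:qhat}
\frac{\rho^2}{2\delta^2}\le\hat q\le\frac{\rho^2}{\delta^2}.
\end{equation}
In every case, $\|z\|^2\ge\hat q^2|u_1^Hx|^2\ge\frac15\min\{1,\rho^4/\epsilon^4\}$. Dividing \eqref{eq:zMz} by this bound proves (a).

(b) Now $|\hat q|\le\rho/\delta\le1/2$, so we are in the case $\epsilon\le\zeta\le2\epsilon$. Let $x_+$ and $z_+$ be the components of $x$ and $z$ orthogonal to $u_1$, and put $h=z_+^HAz_+=\int_+q^2t^{-1}d\mu$. By \eqref{eq:qhat} we have $\hat q^2\delta^2\le\rho^2/4$, so $\int_+q^2d\mu\ge3\rho^2/4$. Hence
\[
\max\Big\{J,\ \frac{3\rho^2}{4\Gamma}\Big\}\le h\le\frac{\rho^2}{g_0}.
\]

Let $a=-x^HAz$. Applying \eqref{eq:repro} to $(1-q)/t$ gives $s_m^Hp=-q'(0)\rho^2$. Since $s_m=-Az$ and $p=z-x$, this reads
\begin{equation}\label{eq:a}
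a=q'(0)\rho^2-z^HAz=\Big(\frac1\zeta-N\Big)\rho^2+\frac{\hat q^2\delta^2}\epsilon-h .
\end{equation}
As $0\le N\rho^2+h\le m\rho^2/g_0\le\rho^2/(4\epsilon)$, we get
\begin{equation}\label{eq:abound}
\frac{\rho^2}{4\epsilon}\le a\le\frac{5\rho^2}{4\epsilon}.
\end{equation}

Next we show that $x_+$ and $z_+$ are nearly $A$-orthogonal. Combining \eqref{eq:bal}, \eqref{eq:a} and $\hat f/\zeta=(\hat f-\hat q)/\epsilon$ gives
\[
x_+^HAz_+=\frac{\hat q\delta^2}\epsilon-a
=\Big(N\rho^2-\frac{\hat q\delta^2(\hat f-1)}\epsilon\Big)+(h-J).
\]
By \eqref{eq:bal}, $0\le\hat q\delta^2(\hat f-1)\le\rho^2(1-1/\hat f)\le N\epsilon\rho^2$. Hence $0\le x_+^HAz_+\le m\rho^2/g_0$. Also $x^HAx=0$ gives $x_+^HAx_+=\delta^2/\epsilon$. Therefore
\[
\frac{(x_+^HAz_+)^2}{(x_+^HAx_+)\,h}\le\frac{m^2\epsilon\Gamma}{3g_0^2}\le\frac5{48}.
\]
Let $D=\det\big([x\;z]^H(A+\epsilon I)[x\;z]\big)$. The matrix in this determinant dominates $[x_+\;z_+]^HA[x_+\;z_+]$. Its diagonal entries are $\epsilon$ and the quantity in \eqref{eq:zMz}. Thus
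\begin{equation}\label{eq:D}
\frac{\epsilon\rho^2}{2\Gamma}\le\frac{43}{48}\,\frac{\delta^2h}\epsilon\le D\le\frac{25\,\epsilon\rho^2}{16g}.
\end{equation}

In particular, $x$ and $z$ are independent. Let $\lambda_1+\epsilon''$ be the second Ritz value on their span, so that $\epsilon''\ge g$. If $D_0$ is their Gram determinant, then
\[
D=\epsilon'\epsilon''D_0,\qquad
-a^2=\det\big([x\;z]^HA[x\;z]\big)=(\epsilon'-\epsilon)(\epsilon''-\epsilon)D_0 .
\]
Dividing, we obtain
\[
\frac\epsilon{\epsilon'}-1=\frac{a^2}D\cdot\frac{\epsilon''}{\epsilon''-\epsilon}.
\]
The last factor lies in $[1,5/4]$, and (b) follows from \eqref{eq:abound} and \eqref{eq:D}.
\end{proof}

For a fixed pencil we have $m\le n$, so the condition on $m$ holds once $\epsilon$ is small. Moreover, $\epsilon(g-\epsilon)\le\|r\|_{S^{-1}}^2\le\epsilon\Gamma$. If the attained relative residual is of exact order $\|r\|^\alpha$, then $\rho^2\asymp\epsilon^{1+\alpha}$, and Theorem~\ref{thm:over} gives the following behavior as $\phi\to0$:
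\[
\begin{array}{c|c|c|c}
0<\alpha\le1 & 1<\alpha<2 & \alpha=2 & \alpha>2\\ \hline
\phi'=O(\phi^{1+\alpha}) & \phi'\asymp\phi^{3-\alpha} & \phi'\asymp\phi & \phi'/\phi\to1
\end{array}
\]
If MINRES overshoots a tolerance of order $\|r\|^\alpha$ with $\alpha>1$, the lower bound on $\epsilon'$ in (b) only increases. With $1<\alpha<2$, the single-vector method with rule (R) and $B=S$ therefore has order at most $3-\alpha$ on every pencil with $\lambda_1<\lambda_2$.

The same statements hold for PSD-id at a simple eigenvalue $\lambda_i$, with $B=S$ and exact $u_1,\dots,u_{i-1}$. In that case all inner iterates stay in the $S$-orthogonal complement of the deflated vectors, and the theorem applies to the pencil restricted to it.

\section{Conclusion}\label{sec:concl}

We have given a convergence theory for LABPSD with Ritz value shifts and truncated, unprojected MINRES solves. It needs one spectral gap at or before the end of the corrected block and no separation of the eigenvalues below that gap. Near the wanted subspace, a residual test above a sharp threshold gives convergence of order up to two, and a norm guard removes the threshold. With the inner preconditioner $S$, the plateau rule gives order three. For a single vector and that preconditioner, solving far beyond the threshold provably lowers the order.

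Several questions remain. For a fixed tolerance, our estimate is a contraction only if $\eta<1/(2\omega\sqrt\kappa)$, which need not include the value $0.25$ used in \cite{cai13}. Cubic convergence is proved only for $B=S$. The numerical constants have not been optimized, and we report no experiments. Rounding errors, which matter when $S$ is nearly singular, are not treated.

\end{document}
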